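# Two-Level Mean Field Variational Bayes for Horseshoe-Type Scale Models: Inconsistency and Recalibration

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Neville, Ormerod & Wand (2014) proved that the logarithms of the two Horseshoe auxiliary variables become perfectly correlated as an observation tends to zero. They used this to explain the poor simulation performance of mean field variational Bayes. We determine the resulting error. For random samples from a Normal-Beta-Prime or Generalized Double Pareto distribution, with any known shape parameters and a Half-Cauchy prior on the scale, the standard two-level algorithms are inconsistent for the scale. Their two-level Horseshoe estimate of the squared scale converges to between 0.381 and 0.384 times the true value. We also find the rate in their theorem and show that its conjectured Normal-Exponential-Gamma analogue fails: with the scale held fixed, the absolute correlation is always below $\sqrt3/2$. A recalibration gives intervals with asymptotically correct coverage.

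Keywords: Auxiliary variable; Generalized Double Pareto distribution; Horseshoe distribution; inconsistency; Normal-Exponential-Gamma distribution; variational approximation.

## 1 Introduction

This article determines the large-sample error made by mean field variational Bayes (MFVB) when it separates the two auxiliary variables of a continuous shrinkage distribution. The main finding is that, in univariate scale models, the approximate posterior concentrates at the wrong value. The direction of the error depends on the auxiliary hierarchy. Its limiting relative size depends only on that hierarchy and the shape parameters, so it can be removed.

The distributions covered include:

- the Horseshoe distribution (Carvalho, Polson & Scott, 2010),
- the Normal-Exponential-Gamma (NEG) distribution (Griffin & Brown, 2011),
- all other members of the Normal-Beta-Prime family, also called three-parameter beta normal mixtures (Armagan, Dunson & Clyde, 2011), and
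- the Generalized Double Pareto (GDP) distribution (Armagan, Dunson & Lee, 2013).

The closest earlier work is Neville, Ormerod & Wand (2014), abbreviated NOW. They compared a representation with one auxiliary variable $b$ per observation, Model II, with one having a pair $(b,c)$, Model III. Their main theorem states that, for the Horseshoe,

$$\lim_{x_0\to0}\text{Corr}\{\log(1/b),\log(c)\mid x=x_0\}=1. \tag{1}$$

They conjectured analogues for the NEG distribution. In their Horseshoe simulations, Model III placed the squared scale near 0.4 when its true value was 1. The limit (1) does not show that this error persists in large samples, and it gives neither its sign nor its size.

Later numerical work on copula approximations for the Horseshoe includes Han *et al.* (2016) and Hirt, Dellaportas & Durmus (2019). The factorized updates remain in use (e.g. Bernardi, Bianchi & Bianco, 2022). General large-sample theory is given by Wang & Blei (2019), Han & Yang (2019) and Westling & McCormick (2019). The last of these treats variational estimates as profile M-estimators, exhibits an inconsistent example and proposes sandwich variances. We adopt that viewpoint. The general theory leaves the limit point to be identified model by model, and we know of no earlier identification for the models considered here.

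Section 2 contains the main results. Theorem 1 sharpens (1), extends it to the Normal-Beta-Prime family and addresses the NEG conjecture. Theorem 2 identifies the aspect of dependence that causes bias. Theorem 3, the principal result, establishes inconsistency, and Theorem 4 gives the recalibration. Section 3 transfers the inconsistency to orthogonal regression with known error variance. Appendices A, B and C contain background, derivations and proofs, respectively.

## 2 Univariate Scale Models

### 2.1 Models and Updates

Consider the model

$$x_i\mid\sigma,b_i\overset{\text{ind.}}{\sim}N(0,\sigma^2/b_i),\quad 1\le i\le n,\qquad \sigma^2\mid a\sim\text{IG}(\tfrac12,a^{-1}),\qquad a\sim\text{IG}(\tfrac12,A^{-2}), \tag{2}$$

in which $\sigma\sim\text{Half-Cauchy}(A)$. Gamma distributions are indexed by shape and rate, and $v\sim\text{IG}(t,u)$ means $1/v\sim\text{Gamma}(t,u)$. The $b_i$ are generated independently from one column of Table 1. The parameters $\alpha,\lambda,A>0$ are fixed and known.

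| | Model III-P | Model III-V | Model III-D |
|---|---|---|---|
| $b_i$ given $c_i$ | $\text{Gamma}(\lambda,c_i)$ | $\text{IG}(\alpha,c_i)$ | $\text{IG}(1,c_i^2/2)$ |
| $c_i$ | $\text{Gamma}(\alpha,1)$ | $\text{Gamma}(\lambda,1)$ | $\text{Gamma}(\lambda,\lambda)$ |

Table 1: *Two-level hierarchies. P and V indicate a conditionally Gamma precision and variance, respectively. D indicates the GDP distribution.*

Models III-P and III-V both give $p(b)\propto b^{\lambda-1}(1+b)^{-\alpha-\lambda}$, and hence the same Normal-Beta-Prime distribution for $x_i$. The Horseshoe Model III of NOW is III-P with $\alpha=\lambda=\frac12$. Their NEG Model III is III-V with $\alpha=1$, and their GDP Model III is III-D. The general III-V hierarchy is that of Armagan *et al.* (2011). In each case, Model II is obtained by integrating out the $c_i$. Throughout,

$$r\equiv\lambda+\tfrac12,\qquad s\equiv\alpha+\lambda,\qquad \nu\equiv\alpha-\tfrac12=s-r.$$

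As in NOW, the product restrictions are $q(\sigma)q(a,\boldsymbol b)$ for Model II and $q(\sigma,\boldsymbol c)q(a,\boldsymbol b)$ for Model III. Given $\sigma$ and one observation $x$, the auxiliary pair has density

$$p_\kappa(b,c)=b^{1/2}e^{-\kappa b}\,p(b\mid c)\,p(c)/Z(\kappa),\qquad \kappa\equiv x^2/(2\sigma^2),$$

where $Z(\kappa)$ is the normalizing factor. Write $E_\kappa$ for expectation under $p_\kappa$ and put $g^{\rm II}(\kappa)\equiv E_\kappa(b)$. Let $g^{\rm III}(\kappa)$ be the mean of $b$ under the solution of the local equations

$$q(b)\propto\exp\{E_{q(c)}\log p_\kappa(b,c)\},\qquad q(c)\propto\exp\{E_{q(b)}\log p_\kappa(b,c)\}. \tag{3}$$

Appendix B shows that (3) has exactly one solution for each $\kappa>0$.

Let $g$ denote the function belonging to the model at hand, and set $h(\kappa)\equiv\kappa g(\kappa)$. With $\tau\equiv E_q(1/\sigma^2)$, the remaining MFVB equations are

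$$q^*(a)\sim\text{IG}(1,\tau+A^{-2}),\qquad q^*(\sigma^2)\sim\text{IG}\Big(\frac{n+1}2,\ \frac1{\tau+A^{-2}}+\frac12\sum_{i=1}^n x_i^2\,g(\tau x_i^2/2)\Big). \tag{4}$$

Define $\widehat\sigma^2\equiv1/\tau$ at a solution. This number determines $q^*(\sigma^2)$, since $\widehat\sigma^2/\sigma^2\sim\text{Gamma}(\frac{n+1}2,\frac{n+1}2)$ under $q^*$.

### 2.2 Posterior Dependence

Fix $\sigma=1$, as in (1). For $x_0\ne0$ let

$$C(x_0)\equiv\text{Corr}\{\log(1/b),\log(c)\mid x=x_0\},$$

and let $\psi$ denote the digamma function.

**Theorem 1.**

*(a) Consider Model III-P as $x_0\to0$. If $\alpha=\frac12$ then, with $L\equiv\log(2/x_0^2)$,*

$$C(x_0)=1-\frac{6\,\psi'(r)}{L^2}+O(L^{-3}).$$

*If $\alpha\neq\frac12$ then*

$$C(x_0)\to\left\{\frac{\psi'(|\nu|)}{\psi'(|\nu|)+\psi'(\min(r,s))}\right\}^{1/2}<1.$$

*(b) For Model III-V,*

$$\sup_{x_0\ne0}|C(x_0)|=\lim_{|x_0|\to\infty}|C(x_0)|=\left\{\frac{\psi'(r)}{\psi'(r)+\psi'(s)}\right\}^{1/2}.$$

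*In the NEG case this value is less than $\sqrt3/2$ for every $\lambda>0$, and tends to $\sqrt3/2$ as $\lambda\to0$.*

For the Horseshoe, part (a) refines (1) to $C(x_0)=1-\pi^2/L^2+O(L^{-3})$. It also shows that the limit 1 is lost under any change of $\alpha$.

NOW did not specify a limiting regime in their NEG conjecture. Part (b) excludes all regimes for the conditional correlation in (1): no sequence of values of $(x_0,\lambda)$ makes it approach $\pm1$.

### 2.3 Theoretical Comparison of Models II and III

The measure of dependence relevant to MFVB is the Kullback-Leibler cost of factorization,

$$\Delta(\kappa)\equiv\min_{q(b),\,q(c)}\text{KL}\{q(b)q(c)\,\|\,p_\kappa\}.$$

**Theorem 2.** *For each model in Table 1 and every $\kappa>0$,*

$$\Delta'(\kappa)=g^{\rm III}(\kappa)-g^{\rm II}(\kappa).$$

*This derivative is strictly negative for Model III-P, and strictly positive for Models III-V and III-D.*

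Thus Model III can always lower its factorization cost by moving the scale in one particular direction. The next theorem gives the consequence. Let $K$ have the distribution of $x^2/2$ when $\sigma=1$. We use the accuracy measure of NOW, with the exact posterior as the reference:

$$\text{accuracy}\equiv1-\tfrac12\int_0^\infty|q^*(\sigma^2)-p(\sigma^2\mid\boldsymbol x)|\,d(\sigma^2).$$

**Theorem 3.** *Consider (2) with any hierarchy in Table 1 and any $\alpha,\lambda,A>0$.*

*(a) For every $n\ge1$ and all non-zero $x_1,\dots,x_n$, the MFVB equations of each model have exactly one solution. For Model II, $\log\widehat\sigma^2$ is the exact posterior mode of $\log\sigma^2$. Model III-P gives a strictly smaller $\widehat\sigma^2$ than the corresponding Model II. Models III-V and III-D give a strictly larger one.*

*In the remaining parts, the $x_i$ are a random sample from the model with $\sigma=\sigma_0$ fixed.*

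*(b) As $n\to\infty$, $\widehat\sigma^2\to\rho\,\sigma_0^2$ almost surely, where $\rho$ is the unique positive solution of*

$$E\{h(K/\rho)\}=\tfrac12. \tag{5}$$

*We have $\rho=1$ for Model II, $\rho<1$ for Model III-P, and $\rho>1$ for Models III-V and III-D.*

*(c) For each Model III, the expected accuracy tends to zero exponentially fast in $n$. So does the coverage probability of the equal-tailed $q^*$ credible interval of any fixed level in $(0,1)$.*

*(d) For the Horseshoe Model III-P,*

$$0.381<\rho<0.384.$$

Parts (c) and (d) account for the zero coverage, and the location near 0.4, that NOW observed for the Horseshoe with $n=1000$. Part (b) accounts for the shift in the opposite direction in their NEG simulations. It also shows that the two hierarchies for a given Normal-Beta-Prime distribution err on opposite sides of the truth.

### 2.4 Recalibration

Equation (5) involves neither the data nor $\sigma_0$, so $\rho$ can be computed in advance. Put $G_i\equiv x_i^2/(2\widehat\sigma^2)$ and

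$$\omega^2\equiv\frac{\text{Var}\{h(K/\rho)\}}{[E\{(K/\rho)h'(K/\rho)\}]^2},\qquad \widehat\omega^2\equiv\frac{n\sum_{i=1}^n\{h(G_i)-\frac12\}^2}{\{\sum_{i=1}^nG_i\,h'(G_i)\}^2}.$$

Let $\Phi$ be the standard normal distribution function.

**Theorem 4.** *Under the sampling assumptions of Theorem 3, for Model II and each Model III, $\sqrt n\log\{\widehat\sigma^2/(\rho\sigma_0^2)\}$ converges in distribution to $N(0,\omega^2)$. For $z>0$, the interval with endpoints*

$$(\widehat\sigma^2/\rho)\exp(\pm z\,\widehat\omega/\sqrt n) \tag{6}$$

*covers $\sigma_0^2$ with probability tending to $2\Phi(z)-1$. For Model II we have $\omega^2>2$, and the unadjusted equal-tailed credible interval of level $2\Phi(z)-1$ has the smaller limiting coverage $2\Phi(z\sqrt2/\omega)-1$.*

The variance in (6) is the usual sandwich estimate (Westling & McCormick, 2019). The Model II undercoverage is an instance of the known underdispersion of MFVB (Wang & Blei, 2019). The additional ingredient here is the factor $\rho$.

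For the Horseshoe and NEG Model III algorithms of NOW, $\kappa h'(\kappa)=h(r-h)/(2r-h)$. Once $\rho$ is known, (6) therefore needs no special functions.

### 2.5 Conclusion

Every hierarchy in Table 1 gives an inconsistent estimate of the scale, whether or not its auxiliary correlation approaches one. The common cause is the strict monotonicity of $\Delta$. Model II has the correct center but too little spread, and (6) has the correct limiting coverage under either model.

## 3 Implications for Sparse Signal Regression

The same factor $\rho$ arises when the shrinkage distribution is a prior on regression coefficients. Consider

$$\boldsymbol y\mid\boldsymbol\beta\sim N(\boldsymbol X\boldsymbol\beta,\sigma_\varepsilon^2\boldsymbol I),\qquad \boldsymbol X^T\boldsymbol X=n\boldsymbol I, \tag{7}$$

where $\boldsymbol X$ is $n\times p$ and $\sigma_\varepsilon$ is fixed and known. Orthogonal wavelet designs have this form. Let $\beta_1,\dots,\beta_p$ take the place of the $x_i$ in (2), and add a factor $q(\boldsymbol\beta)$ to the product restriction. As before, $\widehat\sigma^2\equiv1/E_q(1/\sigma^2)$.

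**Theorem 5.** *Suppose that the true $\beta_j$ are a random sample from the shrinkage distribution with fixed scale $\sigma_0$, and that $\boldsymbol y$ follows (7). Let $p\to\infty$ with $n\ge p$. For Model II and each Model III, $\widehat\sigma^2\to\rho\,\sigma_0^2$ in probability, uniformly over all solutions of the MFVB equations. Here $\rho$ is given by (5).*

In this setting no choice of starting values can remove the Model III error. The theorem does not cover correlated designs, $p>n$ or unknown error variance.

## Appendix A: Background

### A.1 Standard results

We write $\xi_t$ for a $\text{Gamma}(t,1)$ variable. Variables denoted by different such symbols are independent. Recall that $\text{Var}(\log\xi_t)=\psi'(t)$, that $\psi'$ is strictly log-convex, and that $\psi'(\frac12)=3\psi'(1)=\pi^2/2$. Under Model III-D with $\sigma=1$, the density of $x$ is $\frac12(1+|x|/\lambda)^{-\lambda-1}$ (Armagan *et al.*, 2013).

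For a probability measure $p$ on a Polish space, $\text{KL}(\cdot\|p)$ is weakly lower semicontinuous and has weakly compact sublevel sets. Moreover,

$$E_q(f)\le\text{KL}(q\|p)+\log E_p(e^f)\quad\text{for measurable }f\ge0 \tag{8}$$

(Dupuis & Ellis, 1997, Section 1.4).

If a continuous random variable $W$ has characteristic function $\varphi$, then (Gil-Pelaez, 1951)

$$P(W>u)=\frac12+\frac1\pi\int_0^\infty\frac{\text{Im}\{e^{-itu}\varphi(t)\}}{t}\,dt. \tag{9}$$

### A.2 A special function result

For $z>0$ define

$$F(z)\equiv\int_0^\infty v^{\nu-1}e^{-v-z/v}\,dv,\qquad k(z)\equiv-zF'(z)/F(z).$$

Let $v$ have density proportional to this integrand. Then $k=zE(1/v)$. Integration by parts gives

$$E(v)=k+\nu\qquad\text{and}\qquad z^2E(v^{-2})=z-(\nu-1)k. \tag{10}$$

The concavity asserted below also follows from the Stieltjes representation of Bessel function ratios (Grosswald, 1976; Ismail, 1977). We give a direct proof.

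**Lemma 1.** *We have $k'>0$, $k''<0$, $k(0+)=\max(0,-\nu)$ and $k(\infty)=\infty$.*

*Proof.* Since $zk'=k-z^2\text{Var}(1/v)$, (10) gives

$$zk'=k(k+\nu)-z=z\{E(v)E(1/v)-1\}>0. \tag{11}$$

In particular $k(k+\nu)>z$, so $k(\infty)=\infty$. Also $k>\max(0,-\nu)$, so $k_0\equiv k(0+)$ exists and is finite. As $z\to0$, $zk'\to k_0(k_0+\nu)$. This limit must be zero because $k$ is bounded below. Hence $k_0=\max(0,-\nu)$.

Differentiating (11) twice gives

$$zk'''=(2k+\nu-2)k''+2(k')^2.$$

Suppose that $k''(z_0)\ge0$ for some $z_0$. An integrating factor then shows that $k''>0$ on $(z_0,\infty)$, so $k$ grows at least linearly. By (11), $zk'\ge k^2/2$ for all large $z$. Thus $(1/k)'\le-1/(2z)$ for all large $z$, which contradicts $k>0$. ∎

## Appendix B: Mean Field Variational Bayes Derivations

Sections B.1–B.4 prove the following lemma.

**Lemma 2.** *For each Model III and each $\kappa>0$, (3) has exactly one solution. For Model II and each Model III, $h$ is bounded and continuously differentiable, with $h'>0$ and $h(0+)<\frac12<h(\infty)$.*

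### B.1 Model II

Here $g^{\rm II}=-Z'/Z$. In the Normal-Beta-Prime case,

$$p_\kappa(b)\propto b^{r-1}(1+b)^{-s}e^{-\kappa b}. \tag{12}$$

The derivative of $b^r(1+b)^{-s}e^{-\kappa b}$ integrates to zero, so

$$h^{\rm II}(\kappa)=r-s\,E_\kappa\{b/(1+b)\}. \tag{13}$$

This function is bounded, with derivative $s\,\text{Cov}_\kappa\{b,\,b/(1+b)\}>0$.

In the GDP case $Z(\kappa)\propto(1+\sqrt{2\kappa}/\lambda)^{-\lambda-1}$, so

$$h^{\rm II}(\kappa)=\frac{(\lambda+1)\sqrt{2\kappa}}{2(\lambda+\sqrt{2\kappa})}. \tag{14}$$

This too is bounded with positive derivative.

In both cases $Kb\sim\text{Gamma}(\frac12,1)$ and $h^{\rm II}(K)=E(Kb\mid K)$. Therefore

$$E\{h^{\rm II}(K)\}=\tfrac12, \tag{15}$$

which implies $h^{\rm II}(0+)<\frac12<h^{\rm II}(\infty)$.

### B.2 Model III-P

Here $p_\kappa(b,c)\propto b^{r-1}c^{s-1}e^{-\kappa b-bc-c}$. With $m\equiv E_q(b)$ and $\mu\equiv E_q(c)$, equations (3) state that $q(b)\sim\text{Gamma}(r,\kappa+\mu)$ and $q(c)\sim\text{Gamma}(s,1+m)$. They reduce to

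$$\kappa m+\frac{sm}{1+m}=r. \tag{16}$$

In terms of $h=\kappa m$, this is

$$\kappa=\frac{h(h+\nu)}{r-h},\qquad\max(0,-\nu)<h<r. \tag{17}$$

The right-hand side has positive derivative and maps this interval onto $(0,\infty)$. Since $\max(0,-\nu)<\frac12<r$, Lemma 2 holds.

### B.3 Model III-V

Here $p_\kappa(b,c)\propto b^{-\nu-1}c^{s-1}e^{-\kappa b-c/b-c}$. With $\mu\equiv E_q(c)$ and $w\equiv E_q(1/b)$, equations (3) state that

$$q(b)\propto b^{-\nu-1}e^{-\kappa b-\mu/b},\qquad q(c)\sim\text{Gamma}(s,1+w).$$

The variable $\mu/b$ has the density of Appendix A.2 with $z=\kappa\mu$. Hence $h=k(\kappa\mu)$ and $\mu w=h+\nu$. The equation $\mu(1+w)=s$ becomes

$$\mu+k(\kappa\mu)=r. \tag{18}$$

Equivalently, $\kappa=k^{-1}(h)/(r-h)$ for $\max(0,-\nu)<h<r$. By Lemma 1, the right-hand side has positive derivative and maps this interval onto $(0,\infty)$, so Lemma 2 holds. In the NEG case $k(z)=\sqrt z$, and thus $\kappa=h^2/(r-h)$.

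### B.4 Model III-D

With $\mu\equiv E_q(c^2)$ and $w\equiv E_q(1/b)$, equations (3) state that

$$q(b)\propto b^{-3/2}e^{-\kappa b-\mu/(2b)},\qquad q(c)\propto c^{\lambda+1}e^{-\lambda c-wc^2/2}.$$

The first density is Inverse-Gaussian, with $E_q(b)=\sqrt{\mu/(2\kappa)}$ and $w=1/E_q(b)+1/\mu$. Hence

$$\kappa=2h^2/\mu,\qquad w\mu=2h+1. \tag{19}$$

The second density defines $\mu$ as a bounded function of $w>0$, with $\mu'(w)=-\frac12\text{Var}_q(c^2)<0$. Furthermore $w\mu(w)=E(u^2)$, where $u=c\sqrt w$ has density proportional to $u^{\lambda+1}\exp(-\lambda u/\sqrt w-u^2/2)$. Thus $w\mu(w)$ has derivative $\frac12\lambda w^{-3/2}\text{Cov}(u,u^2)>0$ and increases from 0 to $\lambda+2$. In particular $\mu(\infty)=0$.

Let $w_0$ solve $w_0\mu(w_0)=1$. By (19), as $w$ runs over $(w_0,\infty)$, $h$ increases from 0 to $(\lambda+1)/2$ and $\kappa$ increases from 0 to $\infty$, both with positive derivative. This completes the proof of Lemma 2.

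### B.5 The cost of factorization

**Lemma 3.** *The minimum defining $\Delta$ is attained, and $\Delta'=g^{\rm III}-g^{\rm II}$. In every model $g$ is non-increasing, so $0<\kappa h'(\kappa)\le h(\kappa)$.*

*Proof.* The uniform distribution on $[1,2]^2$ has finite divergence from $p_\kappa$, and product measures form a weakly closed set. By Appendix A.1, a minimizer $q_\kappa$ exists.

The function $\log p_\kappa$ is a linear combination of $1$, $\log b$, $\log c$, $b$, $c$ and one of the products $bc$, $c/b$, $c^2/b$. Under the prior, $c$ and the relevant product are Gamma variables, and $\log b$ is a linear combination of their logarithms. Also, $e^{\kappa b/2}p_\kappa$ is at most a constant multiple of the prior density. Hence the absolute value of each listed function has a finite exponential moment of some positive order under $p_\kappa$. By (8), each is $q_\kappa$-integrable. Minimizing over one factor with the other held fixed now shows that $q_\kappa$ solves (3). Its mean of $b$ is therefore $g^{\rm III}(\kappa)$.

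Put $\Lambda\equiv\Delta-\log Z$. Using $q_\kappa$ as a candidate at another point $\kappa'$ gives

$$\Lambda(\kappa')\le\Lambda(\kappa)+(\kappa'-\kappa)\,g^{\rm III}(\kappa).$$

Combining this with the same inequality with the two points exchanged, we obtain, for $\kappa<\kappa'$,

$$g^{\rm III}(\kappa')\le\frac{\Lambda(\kappa')-\Lambda(\kappa)}{\kappa'-\kappa}\le g^{\rm III}(\kappa).$$

So $g^{\rm III}$ is non-increasing. It is continuous by Lemma 2, so $\Lambda'=g^{\rm III}$. Since $(\log Z)'=-g^{\rm II}$, this is the stated identity. Finally, $(g^{\rm II})'=-\text{Var}_\kappa(b)<0$ and $\kappa h'=h+\kappa^2g'$. ∎

## Appendix C: Proofs of the Theorems

### C.1 Proof of Theorem 1

All moments are taken under $p_\kappa$ with $\kappa=x_0^2/2$. Put

$$T\equiv\log b,\qquad S\equiv\log(1+b),\qquad R\equiv S-T=\log(1+1/b).$$

The density of $b$ is (12). Under Model III-P, $\log c=\log\xi_s-S$, and under Model III-V, $\log c=\log\xi_s-R$. In both cases $\xi_s$ is independent of $b$. The respective correlations are therefore

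$$C_P=\frac{\text{Cov}(T,S)}{\sqrt{\text{Var}(T)\{\text{Var}(S)+\psi'(s)\}}},\qquad C_V=\frac{\text{Cov}(T,R)}{\sqrt{\text{Var}(T)\{\text{Var}(R)+\psi'(s)\}}}. \tag{20}$$

*Part (a), $\nu>0$.* The joint density in Appendix B.2 is integrable at $\kappa=0$, where it is the density of $(\xi_r/\xi_\nu,\ \xi_\nu)$. By dominated convergence, the first and second logarithmic moments converge as $\kappa\to0$. Thus

$$C_P\to\text{Corr}(\log\xi_\nu-\log\xi_r,\ \log\xi_\nu).$$

This is the stated limit, since $r<s$.

*Part (a), $\nu<0$.* The variable $u=\kappa b$ has density proportional to $u^{-\nu-1}e^{-u}e^{-sR}$, where $R=\log(1+\kappa/u)$ tends to zero pointwise. The functions $e^{-sR}$ and $R^2e^{-sR}$ are uniformly bounded. Dominated convergence gives $\text{Var}(T)\to\psi'(-\nu)$ and $E(R^2)\to0$. Since $S=T+R$ and $s<r$, the limit follows from (20).

*Part (a), $\nu=0$.* Now $r=s$ and $L=\log(1/\kappa)$. The density of $T$ is proportional to

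$$f(t)\equiv(1+e^{-t})^{-s}\exp(-e^{t-L}).$$

We have $f(t)\le e^{st}$ for $t<0$ and $f(t)\le e^{L-t}$ for $t>L$. For $0\le t\le L$ we have $0\le1-f(t)\le se^{-t}+e^{t-L}$. Consequently

$$\int t^jf(t)\,dt=\frac{L^{j+1}}{j+1}+O(L^j),\qquad j=0,1,2,$$

and so $\text{Var}(T)=L^2/12+O(L)$.

The function $(1+e^{-t})^{-s}\log^2(1+e^{-t})$ is integrable over $\mathbb R$, so $E(R^2)=O(L^{-1})$. Hence $\text{Var}(S)=L^2/12+O(L)$ and

$$1-\text{Corr}(T,S)^2=\frac{\min_t\text{Var}(S-tT)}{\text{Var}(S)}\le\frac{\text{Var}(R)}{\text{Var}(S)}=O(L^{-3}).$$

As $S$ is increasing in $T$, their correlation is positive. Therefore

$$C_P=\text{Corr}(T,S)\left\{1+\frac{\psi'(s)}{\text{Var}(S)}\right\}^{-1/2}=1-\frac{6\psi'(r)}{L^2}+O(L^{-3}).$$

*Part (b).* We first show that, for every $\kappa>0$,

$$\text{Var}(\log c)\le\psi'(r)+\psi'(s). \tag{21}$$

The argument counts density crossings, as in Karlin & Novikoff (1963). Integrating out $b$ in Appendix B.3 shows that $\log c$ has density $f(t)\propto\exp(rt-e^t)F(\kappa e^t)$. For $u>0$, the variable $\log(\xi_r\xi_s/u)$ has density $f_u(t)\propto e^{rt}F(ue^t)$ and variance $\psi'(r)+\psi'(s)$. Choose $u$ so that $f$ and $f_u$ have the same mean. Then

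$$\frac d{dt}\log\frac{f(t)}{f_u(t)}=e^t\left\{\int_\kappa^uk'(we^t)\,dw-1\right\}.$$

By Lemma 1, the expression in braces is negative if $u\le\kappa$, and is strictly decreasing in $t$ if $u>\kappa$. In either case $\{f>f_u\}$ is a non-empty interval, and it is not all of $\mathbb R$.

This interval cannot be a half-line with endpoint $t_1$, since that would give $\int(t-t_1)(f-f_u)\,dt\ne0$, contrary to equality of the means. So it is a bounded interval $(t_1,t_2)$, and

$$\int(t-t_1)(t-t_2)\{f(t)-f_u(t)\}\,dt\le0.$$

The left-hand side is the difference of the two variances, which proves (21).

Since $\text{Var}(\log c)=\text{Var}(R)+\psi'(s)$, it follows that $\text{Var}(R)\le\psi'(r)$. By (20) and the Cauchy-Schwarz inequality,

$$C_V^2\le\frac{\text{Var}(R)}{\text{Var}(R)+\psi'(s)}\le\frac{\psi'(r)}{\psi'(r)+\psi'(s)}.$$

To see that the bound is sharp, let $\kappa\to\infty$. The density of $\kappa b$ at $u$ is proportional to $u^{r-1}e^{-u}(1+u/\kappa)^{-s}$. Dominated convergence gives $\text{Var}(T)\to\psi'(r)$ and $E(S^2)\to0$. Since $R=S-T$, (20) shows that $C_V^2$ tends to the bound.

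Finally, take $\alpha=1$. By strict log-convexity, $\psi'(\lambda+\frac12)/\psi'(\lambda+1)$ is strictly decreasing in $\lambda$. Its value at $\lambda=0$ is 3, which gives the NEG assertion. ∎

### C.2 Proof of Theorem 2

By Lemma 3, only the signs remain to be proved. For Model III-P and the NEG case, the comparisons amount to bounds on ratios of Tricomi or parabolic cylinder functions, of the kind studied by Segura (2012) and Baricz & Ismail (2013). We claim no novelty for them as special function inequalities.

*Model III-P.* The function $b/(1+b)$ is strictly concave, so (13) and Jensen's inequality give

$$\kappa g^{\rm II}+\frac{s\,g^{\rm II}}{1+g^{\rm II}}>r.$$

The left-hand side of (16) is increasing in $m$. Hence $g^{\rm II}>g^{\rm III}$.

*Model III-V.* Rescaling both variables shows that

$$\iint b^{-\nu-1}c^{s-1}e^{-t\kappa b-c/b-tc}\,db\,dc$$

is proportional to $t^{-r}$. Differentiation at $t=1$ gives $h^{\rm II}+\bar\mu=r$, where $\bar\mu\equiv E_\kappa(c)$. The calculation in Appendix B.3 also gives $\kappa E_\kappa(b\mid c)=k(\kappa c)$. By strict concavity of $k$,

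$$r=\bar\mu+E_\kappa\{k(\kappa c)\}<\bar\mu+k(\kappa\bar\mu).$$

Comparison with (18) shows that $\bar\mu>\mu$. Hence $h^{\rm II}=r-\bar\mu<r-\mu=h^{\rm III}$.

*Model III-D.* Integration by parts under $q(c)$ gives $\lambda+2=\lambda E_q(c)+w\mu$. By (19), $w\mu=2h^{\rm III}+1$ and $E_q(c)<\sqrt\mu=2h^{\rm III}/\sqrt{2\kappa}$. Therefore

$$\lambda+1<2h^{\rm III}\left(1+\lambda/\sqrt{2\kappa}\right).$$

By (14), this says that $h^{\rm III}>h^{\rm II}$. ∎

### C.3 Proof of Theorem 3

*Part (a).* Write $\tau=e^{-\theta}$. Equating $\tau$ with the mean of $1/\sigma^2$ in (4) gives $\Psi_n(\theta)=0$, where

$$\Psi_n(\theta)\equiv\sum_{i=1}^n\left\{h(\tfrac12x_i^2e^{-\theta})-\tfrac12\right\}+\frac{A^2}{A^2+e^\theta}-\frac12. \tag{22}$$

By Lemma 2, $\Psi_n$ is continuous and strictly decreasing, with a positive limit at $-\infty$ and a negative limit at $+\infty$. It therefore has a unique root $\widehat\theta=\log\widehat\sigma^2$, and this root determines all the $q$-densities.

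The exact posterior density of $\theta=\log\sigma^2$ is proportional to

$$\frac{e^{\theta/2}}{A^2+e^\theta}\prod_{i=1}^ne^{-\theta/2}Z(\tfrac12x_i^2e^{-\theta}).$$

Its logarithmic derivative is $\Psi_n^{\rm II}$, the function (22) with $h=h^{\rm II}$. This proves the statement about the mode. By Theorem 2, $\Psi_n<\Psi_n^{\rm II}$ everywhere for Model III-P, and $\Psi_n>\Psi_n^{\rm II}$ everywhere for Models III-V and III-D. The ordering of the roots follows.

*Part (b).* Let $M(t)\equiv E\{h(Ke^{-t})\}-\frac12$. By Lemma 2 and bounded convergence, $M$ is continuous, is strictly decreasing and changes sign. Its unique root is $\log\rho$. By (15) and Theorem 2, $M(0)$ is zero for Model II, negative for Model III-P, and positive for Models III-V and III-D. This locates $\rho$ relative to 1.

Put $\theta_0\equiv\log\sigma_0^2$ and $\theta_*\equiv\theta_0+\log\rho$. The summands in (22) are bounded and independent, with mean $M(\theta-\theta_0)$. The remaining term is at most $\frac12$ in absolute value. By Hoeffding's inequality, for each $\varepsilon>0$ there is $\delta>0$ such that

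$$\Psi_n(\theta_*-\varepsilon)\ge\delta n\qquad\text{and}\qquad\Psi_n(\theta_*+\varepsilon)\le-\delta n \tag{23}$$

hold outside an event of exponentially small probability. They imply $|\widehat\theta-\theta_*|<\varepsilon$. The Borel-Cantelli lemma gives almost sure convergence.

*Part (c).* Take $\varepsilon=|\log\rho|/5$. Suppose that (23) holds for the Model III under study, and also for Model II, whose center is $\theta_0$. This fails with exponentially small probability.

Since $\Psi_n^{\rm II}$ is decreasing, $p(\theta+\varepsilon\mid\boldsymbol x)\le e^{-\delta\varepsilon n}p(\theta\mid\boldsymbol x)$ for all $\theta\ge\theta_0+\varepsilon$. Integrating this inequality, and arguing in the same way on the left, gives

$$P(|\theta-\theta_0|>2\varepsilon\mid\boldsymbol x)\le2e^{-\delta\varepsilon n}.$$

Under $q^*$, $e^{\widehat\theta-\theta}\sim\text{Gamma}(\frac{n+1}2,\frac{n+1}2)$. By the Chernoff bound, the $q^*$-probability of $|\theta-\theta_*|>2\varepsilon$ is also exponentially small.

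The intervals $[\theta_0-2\varepsilon,\theta_0+2\varepsilon]$ and $[\theta_*-2\varepsilon,\theta_*+2\varepsilon]$ are disjoint. The accuracy is the integral of the minimum of the two densities, so it is at most the sum of these two tail probabilities. For all large $n$, the equal-tailed credible interval for $\theta$ lies within the second interval and so excludes $\theta_0$. Since the accuracy never exceeds 1, both assertions follow.

*Part (d).* For the Horseshoe, (17) reads $\kappa=h^2/(1-h)$. Thus $h$ is the distribution function of $Y\equiv U^2/(1-U)$, where $U$ is uniform on $(0,1)$. Take $U$ independent of $K$. Then (5) says that $\rho$ is the median of $K/Y$.

The variable $K$ is distributed as the product of two $\text{Gamma}(\frac12,1)$ variables divided by a third, all independent. For purely imaginary $z$,

$$E(K^z)=\frac{\Gamma(\frac12+z)^2\,\Gamma(\frac12-z)}{\pi^{3/2}},\qquad E(Y^{-z})=\frac{\Gamma(1-2z)\,\Gamma(1+z)}{\Gamma(2-z)}.$$

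The duplication and reflection formulas give

$$E\{(K/Y)^{it}\}=\frac{4^{-it}\,\Gamma(2+it)}{(1+t^2)\cosh^2(\pi t)}.$$

By the product formula for the Gamma function, $|\Gamma(2+it)|$ is decreasing in $t\ge0$, and $\Gamma(2+it)$ has argument $t\psi(2)+\eta(t)$, where

$$0\le\eta(t)\equiv\sum_{j\ge2}\{t/j-\arctan(t/j)\}\le\tfrac13\{\zeta(3)-1\}t^3\le0.068\,t^3.$$

Put

$$\rho_0\equiv\tfrac14e^{\psi(2)}=0.38155\ldots,\qquad w(t)\equiv\frac{|\Gamma(2+it)|}{(1+t^2)\cosh^2(\pi t)}.$$

By (9), $P(K/Y>\rho_0e^\delta)-\frac12$ has the sign of

$$J(\delta)\equiv\int_0^\infty w(t)\,\frac{\sin\{\eta(t)-\delta t\}}t\,dt.$$

First take $\delta=0.006$. For $y\ge-\delta t$ we have $\sin y\le y+(\delta t)^3/6$. Hence

$$J(0.006)\le\int_0^\infty w(t)\,(0.069\,t^2-0.006)\,dt.$$

The density on $(0,\infty)$ proportional to $\cosh^{-2}(\pi t)$ has second moment $1/12$. Reweighting by a decreasing function cannot increase this moment, so $\int t^2w\le\frac1{12}\int w$. Since $0.069/12<0.006$, we obtain $J(0.006)<0$.

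Next take $\delta=-0.001$, and split the integral into three parts.

- On $(0,1]$, the argument of the sine lies in $[0.001t,\,0.07]$, so the sine is at least $0.0009t$. Also $w(t)\ge w(1)=\sqrt{2\pi/\sinh\pi}/(2\cosh^2\pi)>0.002$. This part exceeds $10^{-6}$.
- On $[1,3]$, the argument lies in $(0,\pi)$, so this part is positive.
- On $[3,\infty)$, $w(t)\le4e^{-2\pi t}$, so this part has absolute value below $10^{-8}$.

Thus $J(-0.001)>0$, and

$$0.381<\rho_0e^{-0.001}<\rho<\rho_0e^{0.006}<0.384.\qquad∎$$

### C.4 Proof of Theorem 4

By Lemmas 2 and 3, $\kappa h'(\kappa)$ is bounded, continuous and positive. Hence $M$ is differentiable, with

$$M'(\log\rho)=-E\{(K/\rho)h'(K/\rho)\}<0.$$

For fixed $t$, monotonicity of $\Psi_n$ gives

$$\{\sqrt n(\widehat\theta-\theta_*)\le t\}=\{\Psi_n(\theta_*+t/\sqrt n)\le0\}.$$

By the central limit theorem for bounded triangular arrays, $n^{-1/2}\Psi_n(\theta_*+t/\sqrt n)$ is asymptotically normal with mean $tM'(\log\rho)$ and variance $\text{Var}\{h(K/\rho)\}>0$. The probability of the displayed event therefore tends to $\Phi(t/\omega)$.

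The summands in $\widehat\omega^2$ are bounded and continuous in $\theta$. The uniform law of large numbers on a compact neighborhood of $\theta_*$, together with Theorem 3(b), gives $\widehat\omega\to\omega$. Slutsky's theorem then gives the coverage of (6).

For Model II, $\kappa h'(\kappa)=h(\kappa)-\kappa^2\text{Var}_\kappa(b)$. Since $Kb$ has mean and variance $\frac12$, the law of total variance gives

$$E\{Kh'(K)\}=\tfrac12-E\{\text{Var}(Kb\mid K)\}=\text{Var}\{h(K)\}<\tfrac12.$$

Thus $\omega^2=1/\text{Var}\{h(K)\}>2$. The unadjusted credible interval for $\theta$ has endpoints $\widehat\theta\pm z\sqrt{2/n}+o(n^{-1/2})$, which gives the last assertion. ∎

### C.5 Proof of Theorem 5

Put $v\equiv\sigma_\varepsilon^2/n$ and $\boldsymbol z\equiv\boldsymbol X^T\boldsymbol y/n$. Then $v\to0$, and the $z_j$ are independent copies of $\beta_1+\sqrt v\,N$, where $N$ is standard normal and independent of $\beta_1$. The posterior is the prior multiplied by a Gaussian likelihood, so the compactness and integrability argument of Lemma 3 shows that a Kullback-Leibler minimizer exists and solves the MFVB equations.

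Consider any solution, and write

$$\tau\equiv1/\widehat\sigma^2,\qquad e_j\equiv E_q(\beta_j^2),\qquad G_j\equiv\tfrac12\tau e_j,\qquad d_j\equiv\tau g(G_j),\qquad t_j\equiv\frac{vd_j}{1+vd_j}.$$

The density $q(\beta_j)$ is normal with mean $(1-t_j)z_j$ and variance $v(1-t_j)$. Hence

$$e_j=(1-t_j)^2z_j^2+v(1-t_j),\qquad 2h(G_j)=d_je_j=t_j+\frac{t_j(1-t_j)z_j^2}{v}. \tag{24}$$

It follows that

$$H_j\equiv2h(G_j)-1=\frac1{1+vd_j}\left(\frac{z_j^2}{v+1/d_j}-1\right). \tag{25}$$

As in (22), the equation for $\tau$ is

$$\sum_{j=1}^pH_j=\frac{1-A^2\tau}{1+A^2\tau}\in(-1,1). \tag{26}$$

*Step 1: $\tau$ is bounded.* Let $\kappa_1$ solve $h(\kappa_1)=\frac12$, and put

$$m_1\equiv g(\kappa_1),\qquad m_2\equiv g(2\kappa_1),\qquad\eta_1\equiv\min\{1,\,2h(2\kappa_1)-1\}>0,\qquad u\equiv\frac1{1+v\tau m_1}.$$

If $G_j\ge\kappa_1$ then $H_j\ge0$. Otherwise $d_j\ge\tau m_1$, and (25) gives $H_j\ge-u$. So $H_j\ge-u$ for every $j$.

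We claim that $H_j\ge\eta_1u$ whenever $z_j^2\ge2\{v+1/(\tau m_2)\}$. This is immediate if $G_j\ge2\kappa_1$. If $G_j<2\kappa_1$, then $d_j\ge\tau m_2$, and (25) gives $H_j\ge1/(1+vd_j)>0$. Positivity forces $G_j>\kappa_1$, so $d_j\le\tau m_1$ and $H_j\ge u$. This proves the claim.

Choose $\delta>0$ with $P(\beta_1^2<\delta)<\eta_1/(1+\eta_1)$, and put $\tau_1\equiv\max\{A^{-2},\,4/(\delta m_2)\}$. Let $\widehat\pi$ be the proportion of indices with $z_j^2<\delta$. By Chebyshev's inequality and continuity of the distribution of $\beta_1$, $\widehat\pi\to P(\beta_1^2<\delta)$ in probability. If $v\le\delta/4$, $\widehat\pi<\eta_1/(1+\eta_1)$ and $\tau\ge\tau_1$, then

$$\sum_{j=1}^pH_j\ge p\,u\,\{\eta_1(1-\widehat\pi)-\widehat\pi\}>0.$$

The right-hand side of (26) is non-positive for such $\tau$, a contradiction. So, with probability tending to one, every solution has $\tau<\tau_1$.

*Step 2: $e_j$ is close to $z_j^2$.* Suppose that $\tau<\tau_1$, and put $\eta_0\equiv2h(\kappa_1/2)\in(0,1)$. If $G_j\le\kappa_1/2$, then (24) gives $t_j\le\eta_0$. Otherwise $t_j\le v\tau_1g(\kappa_1/2)$, which is at most $\eta_0$ once $v$ is small. In both cases (24) gives $t_jz_j^2\le2h(\infty)v/(1-\eta_0)$. Therefore

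$$|e_j-z_j^2|\le2t_jz_j^2+v\le Bv,$$

where the constant $B$ does not depend on $j$, the data or the solution.

*Step 3: the limit.* Set $h(0)\equiv h(0+)$ and fix $\tau_+>1/(\rho\sigma_0^2)$. If some solution has $\tau_+\le\tau<\tau_1$, then Step 2 and (26) imply

$$\frac1p\sum_{j=1}^p\left[2h\{\tfrac12\tau_+\max(z_j^2-Bv,\,0)\}-1\right]<\frac1p.$$

The left-hand side does not depend on the solution. By Chebyshev's inequality and bounded convergence, it tends in probability to $2E\{h(\tau_+\sigma_0^2K)\}-1$, which is positive by (5). The probability that such a solution exists therefore tends to zero.

Now fix $0<\tau_-<1/(\rho\sigma_0^2)$. The same argument, using $z_j^2+Bv$ and the lower bound in (26), excludes solutions with $\tau\le\tau_-$. Since $\tau_-$ and $\tau_+$ are arbitrary, the theorem follows. ∎
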